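# Dynamic Influence Maximization with Coarse Interviews: The Optimal Robust Guarantee When Cascades Run to Completion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wilder, Yadav, Immorlica, Rice and Tambe introduced a model of network interventions with uncertain parameters, invitees who may not attend, and interviews that reveal whether each tie of an attendee lies in the top or bottom half of its uniform prior. They proved a $1-1/e$ minimax guarantee for one stage and left the dynamic problem without a guarantee. We show that when cascades run to completion, the ratio $1-1/e$ is achievable, up to an additive $\epsilon$, against the best adaptive policy with any number of stages. This is optimal unless NP $\subseteq$ BPP, and the adaptivity gap is exactly $e/(e-1)$. The algorithm is polynomial for a fixed number of edge types and known attendance probabilities. When all cascades stop at a common deadline, as in the original model, we prove the ratio $0.35$. It improves to $1-1/e-e^{-\Omega(1/w^2)}$ for priors of small width $w$ that are bounded away from 0 and 1.

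**Keywords:** dynamic influence maximization, adaptivity gap, robust optimization

## 1. INTRODUCTION

A shelter that trains peer leaders in HIV prevention holds a series of small workshops. It does not know how persuasive the ties in its network are, some invitees stay away, and those who come can describe their own ties only roughly. Wilder et al. [18] formalized this situation as a game against nature. For a single workshop they approximate the minimax strategy within $1-1/e$. For several workshops they rely on a heuristic oracle, because the objective is not adaptive submodular.

The obstacle is well known. It also arises under *myopic feedback*, where each seed reveals exactly which of its outgoing edges are live. There the best published ratio is about $0.393$, even with known parameters and full attendance [2, 7].

An interview reveals much less than the state of an edge. We show that this limited precision restores the ratio $1-1/e$ on every directed network.

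- **Cascades that run to completion.** For every adaptive policy there is one random schedule, fixed in advance, that obtains a $1-1/e$ fraction of its spread under all parameter values simultaneously. This gives an efficient minimax algorithm with that ratio (Theorems 1 and 2). The ratio and the resulting adaptivity gap are both tight (Proposition 1).
- **A common deadline.** This is the timing used in [18]. The same algorithm has ratio $0.35$ for all uniform priors. For priors of width $w\to0$ that are bounded away from 0 and 1, its ratio is $1-1/e-e^{-\Omega(1/w^2)}$ (Theorem 3). We do not obtain exactly $1-1/e$ here, and our main inequality must lose a term of this form (Example 3).

These statements assume known attendance probabilities. As in [18], the running time is polynomial when the number of edge types is fixed. A common unknown attendance rate can also be handled when the number of stages is fixed (Corollary 1).

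**Overview of the proof:** We replace a policy by independent Poisson seeding at the same rates, whose value is concave and can be maximized directly. The policy has two advantages over this replacement. It avoids redundant seeds, and it reacts to bad news. The first advantage alone can account for the whole factor $1-1/e$, so the two losses cannot be bounded separately. We construct a potential in which redundant coverage pays for the value of the news. An induction over the decision tree then reduces the problem to an inequality about one edge.

## 2. DYNAMIC INFLUENCE MAXIMIZATION

**Problem overview:** The network is a directed graph $G=(V,E)$ with $n$ nodes and $m$ edges. In each stage $t=1,\dots,T$, a planner invites a set $S_t$ of $K$ nodes. Nodes may be invited again in later stages. Each invitation to $v$ is accepted independently with probability $q_v$. An attendee becomes influenced and is interviewed.

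A *policy* chooses $S_t$, possibly at random, using past attendance and interviews. A *schedule* is a policy that uses neither.

**Influence model:** Each edge has a type, and each type has a center in $[0,1]$. The vector $\theta$ of centers is known only to lie in a box $\mathcal P$. An edge with center $\theta_e$ independently draws $p_e$ uniformly from $[\theta_e-w/2,\theta_e+w/2]\cap[0,1]$, where $w\ge0$.

An influenced node makes one attempt per step on each outgoing edge, up to $L$ attempts. Each attempt succeeds with probability $p_e$. The *delay* $D_e\in\{1,\dots,L,\infty\}$ is the index of the first success. Let $d(v,u)$ be the shortest-path distance under these delays.

Stage $t$ has a *window* $\tau_t\geq 0$, with $\tau_1\ge\dots\ge\tau_T$. An attendance $(v,t)$ *hits* $u$ if $d(v,u)\le\tau_t$, and $u$ is influenced if some attendance hits it. We consider two cases.

- *Equal windows:* $\tau_t=\tau$ for all $t$. With $\tau=nL$, cascades run to completion. If also $L=1$, this is the independent cascade model [13].
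- *Common deadline:* $\tau_t=T-t+1$ and $L=T$. This is the process of [18].

**Observation model:** Interviewing $v$ reveals a signal $\sigma_e$ for each edge leaving $v$. Signals take finitely many values, and the pairs $(D_e,\sigma_e)$ are independent across edges. The distribution of $\sigma_e$ does not depend on $\theta$, which holds whenever $\sigma_e$ reports a quantile of $p_e$.

In a *half interview*, $\sigma_e$ says whether $p_e$ lies in the top or bottom half of its prior. This is the version used in the examples and robustness experiments of [18].

**Objective:** Let $f_\theta(\pi)$ be the expected number of nodes influenced by policy $\pi$. Given a benchmark $g(\theta)>0$, put
$$R(\pi)=\inf_{\theta\in\mathcal P}\frac{f_\theta(\pi)}{g(\theta)} .$$
Extending the definition of [18], we call $\hat\pi$ *$(\alpha,\epsilon)$-minimax robust* if $R(\hat\pi)\ge\alpha\sup_\pi R(\pi)-\epsilon$. The supremum is over all adaptive randomized policies.

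We assume that $1/g$ and the Lipschitz constant of $g$ are polynomially bounded, and that $g$ can be estimated efficiently to inverse-polynomial accuracy. One example is $g\equiv1$. Section 5 gives another that approximates the optimum for known $\theta$.

## 3. UNCERTAINTY LEFT BY AN INTERVIEW

Put $\delta(P)=\min\{P/2,\ 1/4,\ 1-P\}$.

**DEFINITION 1.** *Interviews are* coarse *if for every $\theta$, edge $e$, integer $j$ and signal value $s$,*
$$\big|\Pr[D_e\le j\mid\sigma_e=s]-P\big|\le\delta(P),\qquad\text{where }P=\Pr[D_e\le j].$$

**LEMMA 1.** *Half interviews are coarse, for every uniform prior and every $L$.*

PROOF. Let the prior be uniform on $[l,l+2h]$. The case $h=0$ is trivial. For $1\le j\le L$, let $F(p)=1-(1-p)^j$, and let $F_+$ and $F_-$ be its averages over the top and bottom halves. Then $P=(F_++F_-)/2$, and the deviation to be bounded is $(F_+-F_-)/2$.

The deviation is at most $1-P$ because $F_+\le1$.

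Since $F(p)/p$ is nonincreasing, $F_+/F_-\le(l+3h/2)/(l+h/2)\le3$. Hence the deviation is at most $P/2$.

Finally, $F'$ is convex. For independent uniform $U,U'\in[0,1]$,
$$F_+-F_-=h\,\mathbb E F'\big(l+h(U+U')\big)\le h\,\mathbb E F'(l+2hU)=\frac{F(l+2h)-F(l)}2\le\frac12 .\qquad\square$$

Finer quantiles can also be coarse. For instance, any number of quantiles is allowed when $L=1$, $w=0.4$ and $\theta_e\in[0.4,0.8]$.

**Example 1:** Coarseness does not restore adaptive submodularity. Take $L=1$, certain edges $(v_0,v_1)$ and $(v_2,u)$, and an edge $(v_1,u)$ with prior uniform on $[0,1]$. After $v_0$ attends, adding $v_2$ raises the probability of reaching $u$ by $1/2$. If $v_1$ also attends and reports "bottom", this gain grows to $3/4$.

## 4. RELATED WORK

The first related topic is robust seeding. He and Kempe [12] and W. Chen et al. [6] study deterministic seed sets under parameter uncertainty. Randomized strategies with ratio $1-1/e$ appear in [5, 16, 18]. These guarantees compare against nonadaptive strategies. We use the discretization idea of [18].

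The second is adaptive seeding. Yadav et al. [19] introduced the staged intervention problem, and Wilder et al. [17] later treated feedback about attendance. For exact myopic feedback, Peng and Chen [14] proved the constant ratio conjectured by Golovin and Krause [10]. D'Angelo, Poddar and Vinci [7] obtained $\frac12(1-1/e)$ nonadaptively, $1-1/\sqrt e$ adaptively, and an adaptivity gap of at most $2e/(e-1)$. De Azevedo and Hennebelle [2], who study full-adoption feedback, list the last two bounds as the best known. Our results do not cover exact feedback. For coarse feedback with equal windows they are tight, and they allow batches, no-shows and unknown parameters.

The third is technique. Asadpour and Nazerzadeh [1] compare adaptive policies with Poisson sampling and obtain $1-1/e$ when value depends only on the independent states of the selected items. That assumption fails here, since unselected nodes relay influence. Maximizing the concave value of Poisson rounding is due to Dughmi, Roughgarden and Yan [8]. Induction on decision trees is used for stochastic probing in [4, 11]. Proving an inequality for one bit and then extending it to many is a classical method; see Bobkov [3].

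## 5. ROBUSTNESS WITH EQUAL WINDOWS

For $x\in\mathbb R_{\ge0}^{V\times[T]}$, define
$$X_u=\sum_{v,t}x_{v,t}\,\mathbf 1[d(v,u)\le\tau_t],\qquad \Phi_\theta(x)=\sum_u\mathbb E\big[1-e^{-X_u}\big].$$
The function $\Phi_\theta$ is concave.

A *run* is a random list of attendances $(v,t)$ in nondecreasing order of $t$. Each entry, and the decision to stop, is determined by the interviews of earlier entries and by auxiliary randomness independent of all $(D_e,\sigma_e)$. Every policy defines a run, whose auxiliary randomness consists of its own coins and the attendance coins.

Let $x_{v,t}$ be the probability that $(v,t)$ appears in the run. Our goal is to prove, for every run and every node $u$,
$$\alpha\,\Pr[u\text{ is influenced}]\ \le\ \mathbb E\big[1-e^{-X_u}\big].\tag{1}$$

**The decision tree:** This step holds for all nonincreasing windows. Fix $u$ and the auxiliary randomness. Delete repeated attendances, which add neither hits nor information. The run is now a finite decision tree.

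Consider a history $N$ with set of attendees $S$. Let $\omega$ denote the delays on edges whose tails are outside $S$. Given $N$, these still have their prior law. Let $d_S$ denote distance using only these edges, and define
$$c_N(\omega)=\Pr[\text{no attendance so far hits }u\mid N,\omega],$$
$$\gamma_N(\omega)=\sum_{v,t}\Pr[(v,t)\text{ occurs later}\mid N]\;\mathbf 1[d_S(v,u)\le\tau_t].$$
The probabilities in $\gamma_N$ are not conditioned on $\omega$.

Suppose the next attendance is $(v,t)$. Write $\omega=(\xi,\omega')$, where $\xi$ contains the delays on edges leaving $v$. Let $s$ be the vector of signals on those edges, and let $N_s$ be the resulting history. For fixed $\omega'$, abbreviate
$$c=c_N(\xi,\omega'),\quad h=\mathbf 1[d_S(v,u)\le\tau_t],\quad \gamma_s=\gamma_{N_s}(\omega'),\quad\bar\gamma=\mathbb E\gamma_s .$$
Thus $c$ and $h$ are functions of $\xi$.

**LEMMA 2.** *Let $r,C>0$. Let $\Lambda:[0,1]\times[0,\infty)\to[0,\infty)$ be nondecreasing in its second argument, with $\Lambda(1,\gamma)\le C(1-e^{-\gamma})$. Suppose that at every nonterminal history and for every $\omega'$,*
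$$r\,\mathbb E[ch]+\mathbb E\,\Lambda\big(\mathbb E[c(1-h)\mid s],\gamma_s\big)\ \le\ \mathbb E\,\Lambda(c,\bar\gamma+h).\tag{2}$$
*Then (1) holds with $\alpha=r/C$.*

PROOF. Let $Q_N$ be the probability, given $N$, that no attendance so far hits $u$ but a later one does. We prove $rQ_N\le\mathbb E\Lambda(c_N,\gamma_N)$ by induction from the leaves, where $Q_N=0$.

Suppose a path from $v$ to $u$ of length at most $\tau_t$ uses an edge leaving a member of $S$. That member then hits $u$, since its window is at least $\tau_t$. So, when no earlier attendance hits, $(v,t)$ hits exactly when $h=1$. Therefore
$$Q_N=\mathbb E[ch]+\mathbb E\,Q_{N_s},\qquad c_{N_s}(\omega')=\mathbb E[c(1-h)\mid s,\omega'].$$
Also $\gamma_N\ge h+\bar\gamma$, because $d_S\le d_{S\cup\{v\}}$. The induction hypothesis, inequality (2) averaged over $\omega'$, and monotonicity of $\Lambda$ complete the step.

At the root, $c_N=1$, and $\gamma_N$ is at most $X_u$ computed for the fixed auxiliary randomness. Average over that randomness and use the concavity of $1-e^{-\gamma}$. $\square$

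**The potential:** For $0\le\gamma\le1$, let
$$J(\gamma)=\frac{8\gamma-\gamma^2}{7},\qquad B(\gamma)=\frac{4\gamma-2\gamma^2}{7},$$
and keep both functions constant for $\gamma\ge1$. They are concave and nondecreasing, and they vanish at 0. Put $a(\gamma)=B\big((\gamma-1)^+\big)$ and
$$\Lambda_0(c,\gamma)=cJ(\gamma)+a(\gamma),\qquad \Lambda(c,\gamma)=\sup\{\mathbb E\Lambda_0(c,\Gamma):\ \Gamma\ge0,\ \mathbb E\Gamma=\gamma\}.$$
The term $a$ is the credit for redundant coverage. The function $\Lambda$ is convex in $c$. In $\gamma$ it is nondecreasing, and it is the least concave majorant of $\Lambda_0$. By definition,
$$\Lambda(c,\gamma+1)\ge c+B(\gamma).\tag{3}$$

Let $\varphi(\gamma)=(1-e^{-\gamma})/(1-1/e)$. On $[0,1]$ we have $\varphi''\le-1/(e-1)<-4/7$. Comparing values at 0 and 1 gives
$$\varphi(\gamma)\ge J(\gamma)+\gamma(1-\gamma)/7\qquad(0\le\gamma\le1).\tag{4}$$
Moreover, $\varphi(1+\gamma)=1+(1-e^{-\gamma})/(e-1)\ge1+B(\gamma)$. Thus $\Lambda_0(1,\cdot)\le\varphi$. Since $\varphi$ is concave, $\Lambda(1,\cdot)\le\varphi$ as well.

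The next lemma bounds the value of one signal.

**LEMMA 3.** *Let $k\in[0,1]$ and $\gamma\ge0$ be finitely valued random variables with means $\bar k$ and $\bar\gamma$. Suppose that $|k-\bar k|\le\delta(1-\bar k)$ always. Then for every constant $c\in[0,1]$,*
$$\mathbb E\,\Lambda(ck,\gamma)\le\bar k\,\Lambda(c,\bar\gamma)+(1-\bar k)B(\bar\gamma).$$

PROOF. Put $k_\pm=\bar k\pm\delta(1-\bar k)$. Given $(k,\gamma)$, round $k$ randomly to $k_+$ or $k_-$, preserving its conditional mean. The resulting sign is fair; if $k_+=k_-$, use an independent fair sign.

By convexity in the first argument and concavity in the second, the left side is at most $\frac12\sum_\pm\Lambda(ck_\pm,\gamma_\pm)$. Here $\gamma_\pm$ are the conditional means of $\gamma$ given the sign.

It suffices to prove, for all $\gamma_\pm\ge0$ with average $\bar\gamma$,
$$\tfrac12\sum_\pm\Lambda_0(ck_\pm,\gamma_\pm)\le\bar k\,\Lambda(c,\bar\gamma)+(1-\bar k)B(\bar\gamma).\tag{5}$$
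Indeed, we can apply (5) to independent random $\Gamma_\pm$ with means $\gamma_\pm$, use concavity of the right side, and take suprema.

We may assume $\gamma_+\ge\gamma_-$, since this order maximizes the left side. Both sides of (5) are affine in $(k_+,k_-)$. This pair lies on the polygonal line through
$$(1,1),\quad(\tfrac34,\tfrac14),\quad(\tfrac12,0),\quad(0,0),$$
so only these four points need checking.

Write $J_\pm,a_\pm$ for the values at $\gamma_\pm$, and $J,a,B$ for the values at $\bar\gamma$. We have $a\le B$, and we claim
$$a_++a_-\le a+B.\tag{6}$$
If $\gamma_-\ge1$, then concavity gives $a_++a_-\le2a$. Otherwise $a_-=0$ and $(\gamma_+-1)^+\le(\bar\gamma-1)^++\bar\gamma$, so (6) follows from subadditivity of $B(\cdot)$.

At $(1,1)$, inequality (5) follows from the definition of $\Lambda$. At $(0,0)$ it follows from (6). At the other two points it is enough to show
$$c\big(\tfrac34J_++\tfrac14J_--J\big)+a_++a_-\le a+B,\tag{7}$$
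$$c(J_+-J)+2a_++2a_-\le a+3B.\tag{8}$$
Both follow from (6) when $c=0$. They also follow when $\bar\gamma\ge1$, because then $J=1\geq J_\pm$. By linearity in $c$, the remaining case is $c=1$ and $\bar\gamma<1$, where $a=a_-=0$.

For (7), first suppose $\gamma_+\le1$, and put $z=\gamma_+-\bar\gamma\le\bar\gamma$. Seven times the left side is
$$(4-\bar\gamma)z-z^2\le4\bar\gamma-2\bar\gamma^2=7B.$$
Otherwise write $\gamma_+=1+z$ and $\gamma_-=y$, so that $y+z<1$. Seven times the right side minus the left side is
$$\tfrac12z+\tfrac54z^2+\tfrac12y(5-3z-y)\ge0 .$$

For (8), the worst case is $\gamma_+=2\bar\gamma$. Seven times the right side minus the left side is then $4\bar\gamma-3\bar\gamma^2$ for $\bar\gamma\le\frac12$, and $(3\bar\gamma-2)^2+1$ for $\bar\gamma\ge\frac12$. Both are nonnegative. $\square$

**THEOREM 1.** *With equal windows and coarse interviews, (1) holds with $\alpha=1-1/e$ for every network, every run and every node $u$.*

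PROOF. Since $\Lambda(1,\cdot)\le\varphi$, it suffices to verify (2) with $r=1$. Fix $N$ and $\omega'$.

Let $c^0$ be the conditional probability that no member of $S$ hits $u$ after the edges leaving $v$ are deleted. It does not depend on $\xi$. We claim that $c=c^0$ whenever $h=0$.

To see this, take a path of length at most $\tau$ from $S$ to $u$, and consider its last vertex in $S\cup\{v\}$. If $h=0$, this vertex cannot be $v$. It is therefore a member of $S$, and it hits $u$ without using an edge leaving $v$. This argument is where equal windows are needed.

Suppose $v\ne u$. Then $h=0$ exactly when every edge $e=(v,v')$ has $D_e>\tau-d_{S\cup\{v\}}(v',u)$. These thresholds are fixed by $\omega'$. Hence
$$\Pr[h=0\mid s]=\prod_e k_e(s_e),$$
where the factors are independent. By coarseness, each satisfies the hypothesis of Lemma 3.

Apply the lemma to one factor at a time. Each time, condition on the remaining signals and absorb their factors into the constant. Using concavity of $B$ and writing $\bar k=\Pr[h=0]$, we obtain
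$$\mathbb E\,\Lambda\big(c^0\Pr[h=0\mid s],\gamma_s\big)\le\bar k\,\Lambda(c^0,\bar\gamma)+(1-\bar k)B(\bar\gamma).$$
If $v=u$, the same inequality is Lemma 3 with $k\equiv0$.

The left side of (2) is therefore at most
$$\mathbb E\big[h\,(c+B(\bar\gamma))+(1-h)\Lambda(c,\bar\gamma)\big].$$
By (3), this is at most $\mathbb E\Lambda(c,\bar\gamma+h)$. $\square$

**The algorithm:** Let
$$\mathcal Y=\Big\{y\in[0,1]^{V\times[T]}:\ \sum_v y_{v,t}=K\text{ for all }t\Big\},$$
and write $(qy)_{v,t}=q_vy_{v,t}$. Given $y\in\mathcal Y$, Srinivasan's dependent rounding [15] efficiently samples a set $S_t$ of exactly $K$ nodes such that
$$\Pr[S_t\cap Z=\emptyset]\le\prod_{v\in Z}(1-y_{v,t})\qquad\text{for every }Z\subseteq V.$$
Let $\pi_y$ be the schedule that does this independently in each stage.

**LEMMA 4.** *For any windows, $f_\theta(\pi_y)\ge\Phi_\theta(qy)$.*

PROOF. Fix the delays and $u$. Draw an attendance coin for every pair $(v,t)$ in advance. In stage $t$, let $Z$ be the set of nodes that would both attend and hit $u$. After averaging over the coins, the probability that $u$ is missed is at most
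$$\prod_{(v,t):\,d(v,u)\le\tau_t}(1-q_vy_{v,t})\le e^{-X_u}.\qquad\square$$

> **Algorithm 1**
> 1. Place a fine grid $\mathcal P^*$ on $\mathcal P$.
> 2. For each $\theta\in\mathcal P^*$, form a sample average $\hat\Phi_\theta$ of $\Phi_\theta$ and an estimate $\hat g(\theta)$.
> 3. Maximize the concave function $\min_{\theta\in\mathcal P^*}\hat\Phi_\theta(qy)/\hat g(\theta)$ over $y\in\mathcal Y$.
> 4. Return $\pi_y$.

**THEOREM 2.** *Assume equal windows, coarse interviews and known $q_v$, and let $\alpha=1-1/e$.*

*(a) For every policy $\pi$ there is $y\in\mathcal Y$ with $f_\theta(\pi_y)\ge\alpha f_\theta(\pi)$ for all $\theta$ simultaneously.*

*(b) For a fixed number of types, Algorithm 1 runs in time $\mathrm{poly}(n,T,L,1/\epsilon)$. With probability at least $1-2^{-n}$, it returns an $(\alpha,\epsilon)$-minimax robust schedule.*

*Both conclusions also hold for any other windows and constant $\alpha$ for which (1) holds.*

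PROOF. Let $y_{v,t}=\Pr[v\in S_t]$ under $\pi$. The observations have the same law under every $\theta$, so $y$ does not depend on $\theta$. The attendance probabilities are $qy$. Summing (1) over $u$ and applying Lemma 4 gives
$$\alpha f_\theta(\pi)\le\Phi_\theta(qy)\le f_\theta(\pi_y),$$
which proves (a).

For (b), it now suffices to maximize $\inf_\theta\Phi_\theta(qy)/g(\theta)$ to within $\epsilon$. Couple two parameter vectors by using the same quantile for each $p_e$ and the same uniform variable for each attempt. Some delay differs with probability at most $mL\|\theta-\theta'\|_\infty$. Thus $\Phi_\theta$ is $nmL$-Lipschitz in $\theta$, and a grid of polynomial size suffices.

Each sampled objective takes values in $[0,n]$ and is $n$-Lipschitz in $y$ in the $\ell_1$ norm. The set $\mathcal Y$ has a net of inverse-polynomial mesh whose size has polynomial logarithm. By Hoeffding's inequality and a union bound, polynomially many samples give the required accuracy uniformly over $\mathcal Y\times\mathcal P^*$.

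Step 3 maximizes an explicit Lipschitz concave function over a polytope. The ellipsoid method does this to the required accuracy in polynomial time. $\square$

The proof also shows that $g(\theta)=\max_y\Phi_\theta(qy)$ lies between $\alpha$ and 1 times the adaptive optimum for known $\theta$. If $\max_vq_v$ is at least inverse-polynomial, it is an admissible benchmark. It plays the role of the greedy benchmark in [18]. Measured against the exact optimum for each $\theta$, the resulting minimax ratio is $\alpha^2$, as in their single-stage result.

**Unknown attendance:** Now suppose all $q_v$ equal one number $q$, which nature chooses from an interval together with $\theta$. Policies can learn $q$, so our solution must also adapt.

**COROLLARY 1.** *With a common unknown attendance rate, the guarantee of Theorem 2(b) is achieved by a policy that reacts only to the number of attendees in each stage. The running time is polynomial in the previous parameters and $(K+1)^T$.*

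PROOF. The head counts $A=(A_1,\dots,A_T)$ are independent binomial variables, and we may draw them in advance. Given $A$, the attendees of stage $t$ form a uniform $A_t$-subset of $S_t$.

For any policy, $y_{v,t}=\Pr[v\in S_t\mid A]$ depends only on $A_1,\dots,A_{t-1}$, and not on $\theta$ or $q$. Given $A$, the policy defines a run with $x_{v,t}(A)=(A_t/K)\,y_{v,t}$. Hence $\alpha f_{\theta,q}(\pi)\le\mathbb E_A\Phi_\theta(x(A))$.

Conversely, take any such table $y$ and round its current entry at each stage. A uniform $A_t$-subset misses $j$ specified invitees with probability at most $(1-A_t/K)^j$. So Lemma 4 applies given $A$, and this policy obtains at least $\mathbb E_A\Phi_\theta(x(A))$.

This expression is concave in at most $nT(K+1)^T$ variables, and it is $nKT$-Lipschitz in $q$. The rest of the proof of Theorem 2 is unchanged. $\square$

## 6. ROBUSTNESS WITH A COMMON DEADLINE

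Theorem 2 already gives a guarantee for the process of [18] if diffusion may continue for $T-1$ steps after the last workshop. A schedule computed for windows $\tau=T$ then has ratio $1-1/e$ against all policies evaluated at stage $T$. This is because $T-t+1\le T\le 2T-t$.

Without extra time a new effect appears. A late attendee may be too far from $u$ to hit it, yet still report on an edge that an earlier cascade has to cross. Many such reports can accumulate, so we need potentials that pay for them too.

**LEMMA 5.** *For any nonincreasing windows, (2) follows from these two conditions.*

*(H) $\Lambda(c,\gamma+1)\ge rc+\Lambda(0,\gamma)$ for all $c$ and $\gamma$.*

*(I) For every edge, every nondecreasing $F=F(D_e)\in[0,1]$, and every $\gamma=\gamma(\sigma_e)\ge0$,*
$$\mathbb E\,\Lambda(\mathbb E[F\mid\sigma_e],\gamma)\le\mathbb E\,\Lambda(F,\mathbb E\gamma).$$

PROOF. The quantity $c(1-h)$ is the conditional probability that all attendances up to and including $(v,t)$ miss $u$. It is therefore nondecreasing in every delay.

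Number the edges leaving $v$. Let $c_i$ be the conditional mean of $c(1-h)$ given the signals of the first $i$ edges and the delays of the others. Let $\gamma_i$ be the conditional mean of $\gamma_s$ given the first $i$ signals.

Condition on the earlier signals and the later delays, and apply (I) to edge $i$. This gives $\mathbb E\Lambda(c_i,\gamma_i)\le\mathbb E\Lambda(c_{i-1},\gamma_{i-1})$. Hence the left side of (2) is at most $\mathbb E[rch+\Lambda(c(1-h),\bar\gamma)]$. Now apply (H) where $h=1$. $\square$

**LEMMA 6.** *Let $F=F(D_e)$ be bounded and nondecreasing. Then $\operatorname{Var}\mathbb E[F\mid\sigma_e]\le\rho^2\operatorname{Var}F$ in each of these cases:*

*(a) interviews are coarse and $\rho^2=3/8$;*

*(b) interviews are half interviews, the prior lies in $[\eta,1-\eta]$, and $\rho^2=w^2/(4\eta^3)$.*

PROOF. (a) Up to a constant, $F=\sum_jF_j\mathbf 1[D_e>j]$ with $F_j\ge0$. Put $P_j=\Pr[D_e\le j]$, and realize the events $\{D_e>j\}$ as $\{U>P_j\}$ for a uniform $U$.

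Let $\psi(U)$ equal $-\frac12$, $0$ and $1$ on $[0,\frac12]$, $(\frac12,\frac34]$ and $(\frac34,1]$ respectively. Then $\mathbb E\psi=0$, $\mathbb E\psi^2=3/8$, and $\mathbb E[\psi\mathbf 1[U>P]]=\delta(P)$. Hence
$$|\mathbb E[F\mid\sigma_e]-\mathbb EF|\le\sum_jF_j\delta(P_j)=\operatorname{Cov}(\psi,F)\le\sqrt{\tfrac38\operatorname{Var}F}.$$

(b) Let $\mu_\pm$ be the laws of $D_e$ given the two signals. By Cauchy–Schwarz, the variance ratio is at most
$$\sum\frac{(\mu_+-\mu_-)^2}{2(\mu_++\mu_-)}\le\sum\big(\sqrt{\mu_+}-\sqrt{\mu_-}\big)^2\le\mathrm{KL}(\mu_+\|\mu_-).$$
Pair each $p$ in the bottom half with $p+h$ in the top half, where $h\le w/2$. The divergence between the corresponding geometric laws equals the Bernoulli divergence divided by $p+h$. It is thus at most $h^2/\big(p(1-p)(p+h)\big)\le h^2/\eta^3$. Mixing and truncating do not increase this bound. $\square$

**THEOREM 3.** *For any nonincreasing windows, and in particular for a common deadline, inequality (1), Theorem 2 and Corollary 1 hold with the following constants.*

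*(a) For coarse interviews, $\alpha=0.35$.*

*(b) For half interviews with all priors in $[\eta,1-\eta]$, where $\eta>0$ is fixed, $\alpha=1-1/e-e^{-\Omega(1/w^2)}$ as $w\to0$.*

PROOF OF (a). Let $\chi(\gamma)=\sqrt{1+8e^{-\gamma}}-1$, which is nonnegative, decreasing and convex. Take
$$\Lambda(c,\gamma)=(c+2)^2-(c+\chi(\gamma))^2+\tfrac35(1-c)^2 .$$
It is nonnegative and nondecreasing in $\gamma$, and $\Lambda(1,\gamma)=8(1-e^{-\gamma})$.

The function $\Lambda-\frac85c^2$ is jointly concave. By Jensen's inequality and Lemma 6(a), the left side of (I) is at most
$$\Lambda(\mathbb EF,\mathbb E\gamma)+\tfrac85\cdot\tfrac38\operatorname{Var}F.$$
This equals the right side, because $\Lambda$ is quadratic in $c$ with leading coefficient $\frac35$.

For (H), put $\chi_0=\chi(\gamma)$ and $\chi_1=\chi(\gamma+1)$. The function $e^{\gamma/2}\chi(\gamma)=\sqrt{e^\gamma+8}-\sqrt{e^\gamma}$ is decreasing, so $\chi_0^2\ge e\chi_1^2\ge\frac83\chi_1^2$. Therefore
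$$\Lambda(c,\gamma+1)-\Lambda(0,\gamma)=\tfrac{14}5c+\tfrac35\big(c-\tfrac53\chi_1\big)^2+\chi_0^2-\tfrac83\chi_1^2\ge\tfrac{14}5c .$$
Lemmas 2 and 5 give $\alpha=(14/5)/8=0.35$. $\square$

PROOF OF (b). Take $\rho$ from Lemma 6(b). Let $\kappa=145\rho^2$, and assume $w>0$ is small enough that $\kappa\le1/8$. Put $\beta=2e^{-1/(10\kappa)}\le1$. Define
$$H(\gamma)=\kappa\int_0^{\min(\gamma,1)}\ln\frac2{y+\beta}\,dy,\qquad b=H(1),\qquad\lambda(\gamma)=\frac{1-e^{-\gamma}+\beta}8 .$$
Then $H$ is concave and $0\le H'\le1/10$.

Let $W(\gamma)=J(\gamma)-b\gamma$ for $\gamma\le1$, and $W(\gamma)=\varphi(\gamma)-b$ for $\gamma\ge1$. This function is continuous, and it is concave because $6/7-1/10>1/(e-1)$. Away from $\gamma=1$ it satisfies $0\le W'\le3e^{-\gamma}$ and $-W''\ge\frac27e^{-\gamma}$. Take
$$\Lambda(c,\gamma)=cW(\gamma)+H(\gamma)+\lambda(\gamma)(1-c)^2,$$
which is nonnegative, and concave and nondecreasing in $\gamma$.

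*Initial value.* For $\gamma\ge1$ we have $\Lambda(1,\gamma)=\varphi(\gamma)$. For $\gamma\le1$,
$$H(\gamma)-b\gamma\le(1-\gamma)H(\gamma)\le\gamma(1-\gamma)/10,$$
so (4) gives $\Lambda(1,\gamma)\le\varphi(\gamma)$.

*Condition (H).* We use $H\le b$, monotonicity of $\lambda$, and $H(\gamma)\le(1-e^{-\gamma})/5$. They give
$$\Lambda(c,\gamma+1)-\Lambda(0,\gamma)\ge c\big(\varphi(\gamma+1)-H(\gamma)-2\lambda(\gamma)\big)\ge(1-\beta/4)\,c,$$
since $1/(e-1)>1/5+1/4$.

*Condition (I).* Away from $\gamma=1$,
$$|\partial_c\partial_\gamma\Lambda|\le3e^{-\gamma},\qquad-\partial_\gamma^2\Lambda\ge\frac{\kappa e^{-\gamma}}{16\lambda(\gamma)}.\tag{9}$$
For $\gamma<1$, the second bound comes from $-H''=\kappa/(\gamma+\beta)$ and $\gamma\le2(1-e^{-\gamma})$. For $\gamma>1$, it comes from $\frac27c+\frac18(1-c)^2\ge\frac18\ge\kappa$ and $16\lambda\ge1$.

The signal is a fair bit. Write the two values of $(\mathbb E[F\mid\sigma_e],\gamma)$ as $(\bar c\pm\Delta,\ \bar\gamma\pm z)$, where $0\le z\le\bar\gamma$. Put $\bar\lambda=\lambda(\bar\gamma)$ and $Z=e^{-\bar\gamma}\sinh z$. Since $z\le\bar\gamma$, we have $Z^2\le2e^{-\bar\gamma}(\cosh z-1)$.

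On $[0,2\bar\gamma]$ we have $\lambda\le2\bar\lambda$. So (9) shows that $\Lambda(\bar c,y)+\kappa e^{-y}/(32\bar\lambda)$ is concave in $y$ there. Consequently,
$$\tfrac12\sum_\pm\Lambda(\bar c,\bar\gamma\pm z)\le\Lambda(\bar c,\bar\gamma)-\frac{\kappa Z^2}{64\bar\lambda}.$$
Now expand the quadratic in $\Delta$, and use the first bound in (9) and concavity of $\lambda$:
$$\tfrac12\sum_\pm\Lambda(\bar c\pm\Delta,\bar\gamma\pm z)-\Lambda(\bar c,\bar\gamma)\le-\frac{\kappa Z^2}{64\bar\lambda}+3|\Delta|Z+\bar\lambda\Delta^2\le\frac{145}\kappa\bar\lambda\Delta^2 .$$
By Lemma 6(b), this is at most $\bar\lambda\operatorname{Var}F=\mathbb E\Lambda(F,\bar\gamma)-\Lambda(\bar c,\bar\gamma)$. This proves (I).

Lemmas 2 and 5 give $\alpha=(1-1/e)(1-\beta/4)$, and $\beta=e^{-\Omega(1/w^2)}$. $\square$

## 7. TIGHTNESS

The *adaptivity gap* is the supremum, over instances with known parameters, of the ratio between the best policy's spread and the best schedule's spread.

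**PROPOSITION 1.** *Consider instances with equal windows, coarse interviews and arbitrary known attendance probabilities. Their adaptivity gap is exactly $e/(e-1)$. No randomized polynomial-time algorithm has a constant ratio above $1-1/e$ on them unless NP $\subseteq$ BPP.*

PROOF. Theorem 2(a) gives the upper bound on the gap.

The lower bound needs only no-shows. Take $n$ isolated nodes, $K=1$, $q_v=1/M$ and $T=nM$. Inviting each node until it attends yields $\mathbb E\min\{n,\mathrm{Bin}(T,1/M)\}\ge n-\sqrt n$. By concavity, a schedule yields at most $n\big(1-(1-1/M)^M\big)$. Let $n$ and $M$ grow.

With one stage, certain edges and full attendance, the problem contains maximum coverage [13]. Feige [9] proved that approximating maximum coverage within any constant above $1-1/e$ is NP-hard. $\square$

Neither hypothesis of Theorem 1 can simply be dropped.

**Example 2 (exact feedback):** Let the edge $(v,u)$ be live with probability $1/2$, and let an interview reveal its state. With full attendance, invite $v$, and then invite $u$ exactly when the edge failed. Unused invitations go to an isolated node. Then $u$ is always influenced, but
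$$\mathbb E[1-e^{-X_u}]=1-e^{-1/2}(1+e^{-1})/2<0.59.$$

**Example 3 (common deadline):** Take $K=1$, full attendance and half interviews. Consider a path of $\ell=\lceil M/w^2\rceil$ edges ending at $u$, where $M$ is a large constant. Each prior is centered at $1/2$ and has width $w\le1/2$.

Let $\mu$ be the mean untruncated delay. A "bottom" signal raises this mean by at least $w/4$, and all the variances are bounded. Set $T=\lfloor(\mu+w/8)\ell\rfloor$. By Chebyshev's inequality, the path is crossed within $T$ steps with probability $p\ge0.9$. If its first $\ell-2$ signals are all "bottom", that probability is at most $0.1$.

Invite the start of the path in stage 1. For $3\le j<\ell$, invite the node $j$ edges before $u$ in the stage with window $j-1$, when it cannot hit $u$. In the last stage, invite $u$ if all signals were "bottom". This happens with probability $x=2^{2-\ell}$. All other invitations go to an isolated node. Then
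$$\Pr[u\text{ is influenced}]\ge p+0.9x,\qquad \mathbb E\varphi(X_u)\le p+x\Big(\frac e{e-1}-p\Big)\le p+0.7x.$$

Together with Theorem 3(b), this shows that for fixed $\eta<1/2$ the best constant in (1) under a deadline is $1-1/e-e^{-\Theta(1/w^2)}$. The example limits inequality (1). It is not a computational lower bound.

## 8. CONCLUSION

With coarse interviews, equal windows and a fixed number of edge types, robust dynamic influence maximization has the same approximation threshold as the classical single-stage problem. When attendance probabilities are known, a schedule computed before the first workshop attains it. Under a common deadline, the same method has ratio $0.35$ and approaches $1-1/e$ exponentially fast for narrow priors bounded away from 0 and 1. The exact threshold for wide priors under a deadline remains open.

## REFERENCES

[1] A. Asadpour and H. Nazerzadeh. Maximizing stochastic monotone submodular functions. *Management Science*, 62(8), 2016.

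[2] G. de Azevedo and U. Hennebelle. Adaptivity gaps for influence maximization: Percolation and depletion. arXiv:2611.39973, 2026.

[3] S. G. Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Annals of Probability*, 25(1), 1997.

[4] D. Bradac, S. Singla, and G. Zuzic. (Near) optimal adaptivity gaps for stochastic multi-value probing. In *APPROX/RANDOM*, 2019.

[5] R. Chen, B. Lucier, Y. Singer, and V. Syrgkanis. Robust optimization for non-convex objectives. In *NIPS*, 2017.

[6] W. Chen, T. Lin, Z. Tan, M. Zhao, and X. Zhou. Robust influence maximization. In *KDD*, 2016.

[7] G. D'Angelo, D. Poddar, and C. Vinci. Improved approximation factor for adaptive influence maximization via simple greedy strategies. In *ICALP*, 2021.

[8] S. Dughmi, T. Roughgarden, and Q. Yan. From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions. In *STOC*, 2011.

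[9] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4), 1998.

[10] D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *JAIR*, 42, 2011. Revised version arXiv:1003.3967.

[11] A. Gupta, V. Nagarajan, and S. Singla. Adaptivity gaps for stochastic probing: Submodular and XOS functions. In *SODA*, 2017.

[12] X. He and D. Kempe. Robust influence maximization. In *KDD*, 2016.

[13] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, 2003.

[14] B. Peng and W. Chen. Adaptive influence maximization with myopic feedback. In *NeurIPS*, 2019.

[15] A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. In *FOCS*, 2001.

[16] B. Wilder. Equilibrium computation and robust optimization in zero sum games with submodular structure. In *AAAI*, 2018.

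[17] B. Wilder, L. Onasch-Vera, et al. End-to-end influence maximization in the field. In *AAMAS*, 2018.

[18] B. Wilder, A. Yadav, N. Immorlica, E. Rice, and M. Tambe. Uncharted but not uninfluenced: Influence maximization with an uncertain network. In *AAMAS*, 2017.

[19] A. Yadav, H. Chan, A. Jiang, H. Xu, E. Rice, and M. Tambe. Using social networks to aid homeless shelters: Dynamic influence maximization under uncertainty. In *AAMAS*, 2016.
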